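# Hessian-Aligned Noise Selects Valleys Intransitively in a Quadratic Model of Stochastic Gradient Descent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic gradient descent (SGD) is thought to favor flat minima because its noise grows with curvature. A valley with several stiff directions admits many measures of flatness, and we ask which one is selected by hopping and freezing. For Gaussian noise and equally deep quadratic valleys that separate slowly, we prove that none is. We first take noise covariance proportional to the Hessian, with randomly oriented, nearly low-rank Hessians in high dimension. The mean barrier for leaving a valley is then the effective dimension of its competitor, measured at a scale set by the valley's own top eigenvalue. This rule is intransitive: suitable spectra realize every finite pattern of pairwise wins with high probability. On some finite families of valleys, no score predicts appreciably more than half of the contests. For every other positive power of the Hessian as noise covariance, and small learning rate, we construct three valleys that beat one another in a cycle.

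## I. Introduction

The noise of SGD is strongest where the loss is most curved, and this alignment is a standard explanation for its preference for flat minima [1,2]. Yang, Zhang, Ouyang, Tang and Tu [3] recently described how such a preference becomes a final choice. In their model, two equally deep valleys branch apart, and the trajectory hops between them until the barrier freezes it into one. Their theory has one transverse coordinate, so flatness is a single number. Their networks have many stiff directions, which they summarize by the inverse geometric mean of the top ten Hessian eigenvalues. This leaves open which summary of the spectrum the freezing mechanism responds to.

Earlier work offers several candidates. Label noise drives a slow drift that lowers the trace of the Hessian [4], and linear stability constrains its top eigenvalue and Frobenius norm [5,6]. Escape from a given basin has been related to the curvature along the escape path [2], the top eigenvalue [7], and the number of outlying eigenvalues [8]. Each of these quantities scores a valley without reference to its competitor.

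It is also known that flatness can lose. SGD may prefer sharp minima when the noise varies independently of the curvature [9,10]. Landauer observed that changing the kinetics between two states can reverse their relative stability [11]. Large-deviation theory ranks the minima of a fixed landscape by an energy that depends on the whole landscape [12–14]. These results do not settle the case most favorable to a flatness principle. In that case the depths are equal, the Hessian determines the noise, the two valleys determine everything between them, and their relative orientation is random.

Here we show that no ranking exists even in this case. For slowly separating quadratic valleys with Gaussian noise, we bound the probability of the frozen outcome in terms of two escape barriers. We compute these barriers for nearly low-rank Hessians in high dimension, with noise covariance proportional to the Hessian, and show that they can produce any pattern of pairwise wins. A second construction gives cycles at small learning rate for every other positive power law between noise and curvature. All proofs are in the Appendix.

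## II. Results

### A. A branching model with many stiff directions

A *valley* is a symmetric matrix $H_i$ together with a position $m_i\in\mathbb R^n$. We assume distinct positions and $0<\eta H_i<2$, where $\eta$ is the learning rate, so that every valley is linearly stable. The valleys leave the origin at speed $v>0$:

$$
\mathcal L_t(\theta)=\tfrac12\min_i\,(\theta-vt\,m_i)^{\top}H_i(\theta-vt\,m_i). \tag{1}
$$

Let $i_t$ be the minimizing label at $\theta_t$, with ties broken by a fixed rule. Starting from $\theta_0=0$, the update is

$$
\theta_{t+1}=\theta_t-\eta\big[H_{i_t}(\theta_t-vt\,m_{i_t})+\xi_t\big],\qquad \xi_t\sim N\big(0,\,2\sigma H_{i_t}^{\alpha}\big). \tag{2}
$$

The noise law of Ref. [3] is $\alpha=1$. Equation (1) extends the early part of their bifurcation to $n$ transverse coordinates, with the slow coordinate advancing at a prescribed speed.

After rescaling $\theta$, the speed and the noise strength enter only through

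$$
\nu=v/\sqrt{2\eta\sigma}.
$$

Small $\nu$ means slow separation or strong noise. We say that valley $A$ **beats** valley $B$ if, in the landscape made of these two alone, the probability of ending in $A$ tends to one as $\nu\to0$.

### B. Two escape barriers decide the frozen outcome

Write

$$
q_i(z)=(z-m_i)^{\top}H_i(z-m_i),\qquad M_i=I-\eta H_i,\qquad C_i=H_i^{1-\alpha}\big(I-\tfrac{\eta}{2}H_i\big).
$$

The *cell* $D_i$ is the open set on which $q_i$ is strictly smallest. The matrix $C_i$ is proportional to the inverse stationary covariance inside valley $i$ [15]. We call $(z-m_i)^{\top}C_i(z-m_i)$ the *cost* of $z$ from $i$.

For two valleys, the *ridge* is the set $\{q_A=q_B\}$. Reaching the ridge need not complete a transition, because descent on the far side may lead back. We therefore call a ridge point $z$ a *gate* if

$$
m_i+M_i^{\,l}(z-m_i)\in D_i\qquad\text{for all } l\ge1 \text{ and } i=A,B.
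$$

Let $V_{AB}$ be the least cost from $A$ of a ridge point, and let $W_{AB}\ge V_{AB}$ be the infimum of that cost over gates.

**Theorem 1.** *For any finite number of valleys and any $\nu>0$, the label $i_t$ is almost surely eventually constant. For two valleys with $W_{BA}<V_{AB}$, as $\nu\to0$,*

$$
\nu^{\,W_{AB}/V_{BA}-1+o(1)}\;\le\;\Pr(\text{end in }B)\;\le\;\nu^{\,V_{AB}/W_{BA}-1+o(1)}. \tag{3}
$$

*In particular, $A$ beats $B$.*

Power laws of this kind are familiar from slowly cooled two-level systems [16]. As a check, take $n=\alpha=1$, minima at $x_1$ and $-x_2$ with $x_1>x_2>\sqrt\eta$, and curvatures $x_1^{-2}$ and $x_2^{-2}$. The origin is a gate and is the cheapest ridge point from both sides. The two exponents in Eq. (3) therefore coincide, and for small $\eta$ they approach $\gamma-1$, where $\gamma=(x_1/x_2)^2$. This recovers the dependence $(\eta\sigma)^{(1-\gamma)/2}$ obtained from a freezing approximation in Ref. [3].

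### C. Each barrier counts the stiff directions of the competitor

Hessians of trained networks have a few large eigenvalues above a nearly flat bulk [17]. Accordingly, a *spectrum* will mean a finite list $a=(a_1\ge a_2\ge\cdots)$ in $(0,2/\eta)$.

A *random valley* with spectrum $a$ has these stiff eigenvalues along a uniformly random orthonormal frame $U_A$. Its other eigenvalues equal $\epsilon_n>0$, where $n\epsilon_n\to0$. Its position has law $N(0,I/2)$. All frames and positions are independent. Define

$$
\tilde a=\frac{a_1}{1-\eta a_1/2},\qquad \mathcal N_b(s)=\sum_j\frac{b_j}{s+b_j}.
$$

The function $\mathcal N_b(s)$ is the effective dimension used in ridge regression [18]. It is a smoothed count of the eigenvalues above $s$.

**Theorem 2.** *Let $\alpha=1$, and let $A,B$ be random valleys with fixed spectra $a,b$. Put $d=m_B-m_A$, $g=U_B^{\top}d$ and $g'=U_A^{\top}d$. As $n\to\infty$, both $V_{AB}$ and $W_{AB}$ equal*

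$$
\sum_j\frac{b_j}{\tilde a+b_j}\,g_j^2+o(1) \tag{4}
$$

*in probability. The entries of $g$ and $g'$ converge jointly to independent standard Gaussians.*

The cheapest escape combines two motions. The trajectory climbs the stiffest direction of $A$, where the noise is largest. It also slides along the floor of $A$ in directions that lower the loss of $B$. Sliding pays mainly in those directions of $B$ that are stiffer than $\tilde a$, and Eq. (4) counts them.

For standard Gaussian $g$, the sum in Eq. (4) has mean $\mathcal N_b(\tilde a)$ and variance at most twice that mean. It therefore concentrates whenever the mean is large. In particular, if every stiff eigenvalue is repeated $\mu$ times, both barrier ratios in Eq. (3) converge in probability, as $n\to\infty$ and then $\mu\to\infty$, to

$$
\Gamma(a,b)=\frac{\mathcal N_b(\tilde a)}{\mathcal N_a(\tilde b)}. \tag{5}
$$

This quantity replaces the flatness ratio $\gamma$, and $A$ wins when $\Gamma>1$. If each valley has equal stiff eigenvalues and $\eta\to0$, then $\Gamma$ is the ratio of traces. If $\eta a_1\to2$, the barrier protecting $A$ vanishes, in agreement with the stability picture [5].

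Equation (5) gives a precise role to the flatness $F_N(a)=(a_1\cdots a_N)^{-1/N}$ of Ref. [3].

**Proposition 1.** *Suppose that $a\ne b$, that $a$ is no longer than $b$, and that $F_N(a)\ge F_N(b)$ for every $N$ up to the length of $a$. Then $\Gamma(a,b)>1$.*

A single value of $N$ is not enough. Let $a$ consist of one $9$ and eighty $1$'s, and let $b$ consist of ten $10$'s. Then $a$ is flatter according to $F_{10}$, the top eigenvalue, the trace and the Frobenius norm. Nevertheless, $\Gamma(a,b)\to1100/1619<1$ as $\eta\to0$.

### D. Selection follows no ranking of valleys

Consider the three spectra

$$
a=(9),\qquad b=(\underbrace{1,\dots,1}_{10}),\qquad c=(4,1,1,1).
$$

As $\eta\to0$, Eq. (5) gives

$$
\Gamma(a,b)\to\frac{10}{9},\qquad \Gamma(b,c)\to\frac{23}{20},\qquad \Gamma(c,a)\to\frac{90}{79}. \tag{6}
$$

All three ratios exceed one. Take $\eta$ small, repeat the eigenvalues sufficiently often, and draw one random valley of each type in sufficiently high dimension. With probability as close to one as desired, the first beats the second, the second beats the third, and the third beats the first.

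Our main result shows that pairwise outcomes obey no consistency condition at all. Recall that a *tournament* assigns a winner to each pair in a finite set.

**Theorem 3.** *Let $\alpha=1$, and fix $\eta>0$, $k\ge2$ and $\delta>0$. In each of the following cases there are $k$ spectra, of possibly different lengths, whose random valleys have the stated property with probability at least $1-\delta$ for all large $n$.*

*(a) Given any positive numbers $\gamma_{ij}$ for $i<j$, both $V_{ij}/W_{ji}$ and $W_{ij}/V_{ji}$ lie within $\delta$ of $\gamma_{ij}$ for all $i<j$.*

*(b) Given any tournament on $\{1,\dots,k\}$, valley $i$ beats valley $j$ exactly when the tournament says so. All stiff eigenvalues can be placed in any prescribed open subinterval of $(0,2/\eta)$.*

Part (a) allows arbitrarily large barrier ratios along every edge of a cycle. Part (b) shows that cycles do not require widely spread stiff eigenvalues. The theorem is an analogue of McGarvey's result that every tournament arises from majority voting [19].

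**Corollary.** *Let $\alpha=1$ and $\delta>0$. There is a finite family of spectra for which the following holds, with probability at least $1-\delta$, for all large $n$. Every assignment of real scores to the corresponding random valleys gives the winner a strictly higher score in at most a fraction $\tfrac12+\delta$ of the pairs.*

The scores may depend on eigenvalues, eigenvectors and positions. They may even be chosen after all outcomes are known.

### E. Cycles persist for every power law of the noise

Layerwise measurements of SGD noise give exponents between $1$ and $2$ [20], so it matters whether intransitivity is special to $\alpha=1$. For every other positive exponent, it already occurs among Hessians with a single outlier above a constant bulk.

**Theorem 4.** *For every $\alpha>0$ with $\alpha\ne1$, there are numbers $h_1,h_2,h_3>3$ and $\eta_0>0$ with the following property. For $i=1,2,3$, let $H_i$ have eigenvalue $h_i$ along a uniformly random direction and eigenvalue $i$ on its orthogonal complement. Let $m_i\sim N(0,I/2)$, with all directions and positions independent. For each $\eta\in(0,\eta_0)$, the three valleys beat one another in a cycle with probability tending to one as $n\to\infty$.*

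Together with Eq. (6), this gives cycles for every $\alpha>0$.

## III. Discussion

In this model, freezing still produces a decisive choice when valleys have many stiff directions. However, the choice is a property of the pair. Each barrier in Eq. (5) combines the top eigenvalue of one valley with the full spectrum of the other, and no score attached to individual valleys reproduces the comparison. The effective potential of Ref. [3] should thus be read as specific to the two valleys for which it is computed.

This has a consequence for landscapes with more valleys. Place three cyclic valleys together in Eq. (1). By Theorem 1, one of them is selected with probability at least $1/3$. That valley also has a rival against which, alone, it almost always loses at small $\nu$. Removing the third valley therefore reduces its chance from at least $1/3$ to nearly zero. No rule that selects valleys in proportion to individual Boltzmann weights can behave this way.

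Our results concern Gaussian noise, equal depths and piecewise quadratic losses. The limit $\nu\to0$ is taken at fixed $n$, and we give no rate that is uniform in $n$. Arbitrary tournaments are established only for $\alpha=1$. Whether cycles occur in trained networks remains an empirical question. A first test would be to compute both ends of each hop found by continuation training [3], and to compare Eq. (5) with $F_{10}$ as a predictor of its direction.

## Appendix A: Analytical results for the branching model

### 1. Freezing and the selection exponent

We prove Theorem 1 by the exit-path method of Freidlin and Wentzell [12]. The estimates are derived directly because the coefficients jump at the ridge.

Put $X_t=\theta_t/\sqrt{2\eta\sigma}$, $R_t=\nu t$ and $\rho=\max_i\|M_i\|<1$. With $i=i_t$,

$$
X_{t+1}=R_tm_i+M_i(X_t-R_tm_i)+(\eta H_i^\alpha)^{1/2}G_t, \tag{A1}
$$

where the $G_t$ are independent standard Gaussian vectors. The noise covariance satisfies

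$$
\eta H_i^\alpha=(I-M_i^2)(2C_i)^{-1}. \tag{A2}
$$

The label is $i$ whenever $X_t/R_t\in D_i$. Call the ball of radius $\delta R_t$ about $R_tm_i$ the *core* of $i$.

Fix a small $\beta>0$. The next four estimates hold for sufficiently small $\delta$ and sufficiently large $R_t$, uniformly for bounded $\nu$.

**(i) Confinement.** *There is $c>0$ such that $\Pr(|X_t|>KR_t)\le e^{-cK^2R_t^2}$ for all large $K$.*

Equation (A1) gives $|X_{t+1}|\le\rho|X_t|+c_1(R_t+|G_t|)$. Hence

$$
|X_t|\le \frac{c_1R_t}{1-\rho}+c_1\sum_{l<t}\rho^l|G_{t-1-l}|.
$$

By Jensen's inequality applied to $y\mapsto e^{y^2/4}$, the last sum has a Gaussian tail uniformly in $t$.

**(ii) Descent.** *Given $K$, there is $T_1$ such that, from any $|X_t|\le KR_t$, the point $X_{t+T_1}$ lies in a core with probability tending uniformly to one as $R_t\to\infty$.*

Let $\ell_t=\min_i|H_i^{1/2}(X_t-R_tm_i)|$. Evaluating $\ell_{t+1}$ with the old label gives $\ell_{t+1}\le\rho\ell_t+c_2(\nu+|G_t|)$. It suffices to choose $T_1$ so that $\rho^{T_1}K$ is small compared with $\delta$.

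**(iii) Trapping.** *Let $V_i>0$ be the least cost from $i$ of a point outside $D_i$. From the core of $i$ at time $t$, the probability that the label ever changes is at most $(1+\nu^{-1})e^{-(V_i-\beta)R_t^2}$.*

Up to the first change, $X_s-R_sm_i$ agrees with a Gaussian autoregression $Y_s$. Its mean has norm at most $\delta R_t+\nu|m_i|/(1-\rho)\le2\delta R_s$. Its covariance is at most $(2C_i)^{-1}$, by Eq. (A2).

A first change at time $s$ requires $Y_s^{\top}C_iY_s\ge V_iR_s^2$. For the centered part of $Y_s$, this quadratic form is stochastically bounded by $\chi_n^2/2$. For small $\delta$, the event therefore has probability at most $e^{-(V_i-\beta)R_s^2}$. Summing over $s\ge t$, using $R_s^2\ge R_t^2+2\nu R_t(s-t)$, proves the claim. For two valleys, $V_A=V_{AB}$.

**(iv) Crossing.** *For two valleys $i,j$ with $W_{ij}<\infty$, there is $T_2$ such that, from the core of $i$ at time $t$, the point $X_{t+T_2}$ lies in the core of $j$ with probability at least $e^{-(W_{ij}+\beta)R_t^2}$.*

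Take a gate $z$ of cost less than $W_{ij}+\beta/2$. It lies in the closure of $D_j$. Otherwise it would be a local, and hence global, maximum of the quadratic $q_i-q_j$, which is positive at $m_j$.

Each of the two orbits in the definition of a gate, together with its limit, is a compact subset of an open cell. Since $\rho<1$, we can move $z$ slightly into $D_j$ while keeping both orbit conditions and the cost bound.

Define a path by $p_0=X_t/R_t$ and

$$
p_l=m_i+M_i^{\,T-l}(z-m_i)\quad(1\le l\le T),\qquad p_{T+l}=m_j+M_j^{\,l}(z-m_j).
$$

Stop it when it is within $\delta/2$ of $m_j$. The path lies in $D_i$ before step $T$ and in $D_j$ from then on.

By Eq. (A2), a noise kick $R_tw$ in valley $i$ has density proportional to $\exp[-R_t^2\,w^{\top}C_i(I-M_i^2)^{-1}w]$. The first step needs $|w|=O(\delta+\rho^{T-1})$. The following $T-1$ steps need $w=(I-M_i^2)M_i^r(z-m_i)$ for $r=T-2,\dots,0$. Their exponents, divided by $R_t^2$, sum to at most

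$$
\sum_{r\ge0}(z-m_i)^{\top}C_i(I-M_i^2)M_i^{2r}(z-m_i)=(z-m_i)^{\top}C_i(z-m_i).
$$

The remaining steps need no kick.

Now require $|X_{t+l}-R_tp_l|\le1$ along the path. For large $R_t$, this forces the intended labels and ends in the core of $j$. Integrating the densities over these unit balls changes the exponent by $O(R_t)$. Taking $T$ large and $\delta$ small proves (iv).

**Eventual constancy.** Fix $\nu$ and let $t\to\infty$. Estimates (i)–(iii) show that the probability of a label change after time $t+T_1$ tends to zero. This proves the first claim of Theorem 1.

**The two bounds.** For large $R$ and small $\nu$, the time window $R\le R_t\le R+1$ contains $J\asymp\nu^{-1}$ disjoint blocks of length $T_1+T_2$. By (ii) and (iv), a block that starts from $|X_t|\le KR_t$ visits the core of $j$ with probability at least

$$
p=\tfrac12e^{-(W_{ij}+\beta)(R+1)^2},
$$

where $i$ is the other valley. The Markov property and (i) give

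$$
\Pr(\text{no visit to the core of }j\text{ in the window})\le(1-p)^J+Je^{-cK^2R^2}. \tag{A3}
$$

Below, $R^2$ is proportional to $\ln(1/\nu)$. A large $K$ then makes the last term smaller than any prescribed power of $\nu$.

For the upper bound, take $j=A$ and $R^2=\ln(1/\nu)/(W_{BA}+2\beta)$. Then $Jp$ grows as a positive power of $1/\nu$, so the right side of Eq. (A3) is negligible. Applying (iii) at the first visit gives

$$
\Pr(\text{end in }B)\le\nu^{(V_{AB}-\beta)/(W_{BA}+2\beta)-1+o(1)}.
$$

For the lower bound, take $j=B$ and $R^2=\ln(1/\nu)/(V_{BA}-2\beta)$. Since $W_{AB}>V_{BA}$, we have $Jp\to0$. Equation (A3) then gives a visit with probability at least $Jp/3$. By (iii), the label stays at $B$ after the first visit with probability tending to one. Hence

$$
\Pr(\text{end in }B)\ge\nu^{(W_{AB}+\beta)/(V_{BA}-2\beta)-1+o(1)}.
$$

Letting $\beta\to0$ proves Eq. (3). ∎

### 2. Barriers between randomly oriented valleys

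We prove Theorem 2. Barriers are translation invariant, so take $m_A=0$ and $m_B=d\sim N(0,I)$. In probability,

$$
\|U_A^{\top}U_B\|\to0,\qquad \epsilon_n|d|^2\to0.
$$

Given the frames, $g$ and $g'$ are jointly Gaussian with identity covariances and cross-covariance $U_B^{\top}U_A$. This proves the claim about their limit. We may restrict to events of probability arbitrarily close to one on which $|g|$ and $|g'|$ are bounded above and away from zero.

Write $|x|_a^2=\sum_ja_jx_j^2$. For $|u|=O(1+|d|)$, put $x=U_A^{\top}u$ and $y=U_B^{\top}u$. Then

$$
q_A(u)=|x|_a^2+o(1),\qquad q_B(u)=|g-y|_b^2+o(1). \tag{A4}
$$

The cost of $u$ from $A$ is $|u|^2-\frac\eta2q_A(u)$.

**Lower bound.** The cost is at least $(1-\eta a_1/2)|u|^2$, so only bounded $u$ matter. For these, $|u|^2\ge|x|^2+|y|^2-o(1)$. We also have $|x|^2\ge|x|_a^2/a_1$ and $1/\tilde a=1/a_1-\eta/2$. On the ridge, the cost is therefore at least

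$$
|y|^2+\frac{|g-y|_b^2}{\tilde a}-o(1).
$$

This expression is minimized by $y_j=b_jg_j/(\tilde a+b_j)$, and its minimum is Eq. (4).

**A matching gate.** Take this minimizing $y$, and put $E=|g-y|_b^2$, which is bounded away from zero. Let $x=(\pm\sqrt{E/a_1},0,\dots,0)$, with the sign chosen so that $x_1g_1'\ge0$. Set $z=U_Ax+U_By$.

By Eq. (A4) and the intermediate value theorem, multiplying $x$ by a factor $1+o(1)$ places $z$ exactly on the ridge. Its cost is $|y|^2+E/\tilde a+o(1)$, which matches the lower bound. It remains to check that $z$ is a gate.

Choose a fixed $\rho\in(0,1)$ bounding every $|1-\eta a_j|$ and $|1-\eta b_j|$. For $l\ge1$, put $s=(1-\eta\epsilon_n)^l$. Then

$$
M_A^l=sI+U_A\big[\operatorname{diag}\big((1-\eta a_j)^l\big)-sI\big]U_A^{\top},
$$

and likewise for $B$. All errors below are therefore uniform in $l$.

The point $M_A^lz$ has coordinates $(1-\eta a_1)^lx+o(1)$ along $U_A$ and $sy+o(1)$ along $U_B$. Each $y_j$ lies between $0$ and $g_j$, so $|g-sy|_b^2\ge E$. At this point,

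$$
q_B-q_A\ge(1-\rho^2)E-o(1)>0.
$$

The point $d+M_B^l(z-d)$ has coordinates $(1-s)g'+sx+o(1)$ along $U_A$, and there $q_B\le\rho^{2l}E+o(1)$. For large $n$ we have $\rho\le(1-\eta\epsilon_n)^2$, and hence $\rho^{2l}\le\rho s^2$. The sign of $x_1$ makes the cross term in $q_A$ nonnegative. At this point,

$$
q_A-q_B\ge(1-s)^2|g'|_a^2+(1-\rho)s^2E-o(1).
$$

The right side is bounded away from zero for $s\in[0,1]$. Thus $z$ is a gate, and $W_{AB}$ matches the lower bound on $V_{AB}$. ∎

### 3. Comparison and construction of spectra

**Proof of Proposition 1.** The function $f(x)=e^x/(\tilde b+e^x)$ is strictly increasing and strictly convex for $x<\ln\tilde b$. This range contains every $\ln a_j$ and $\ln b_j$, because $a_1\le b_1<\tilde b$. Summing over the indices of $a$,

$$
\sum_j\big[f(\ln b_j)-f(\ln a_j)\big]\ge\sum_jf'(\ln a_j)\ln\frac{b_j}{a_j}\ge0.
$$

The last step is the usual summation by parts for weak majorization. The weights $f'(\ln a_j)$ are positive and nonincreasing, and the partial sums of $\ln(b_j/a_j)$ are nonnegative.

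Since $a\ne b$, either the first inequality is strict or $b$ has extra entries. Hence $\mathcal N_a(\tilde b)<\mathcal N_b(\tilde b)\le\mathcal N_b(\tilde a)$. ∎

**Proof of Theorem 3.** Given spectra $a^{(1)},\dots,a^{(k)}$, write $E_{ij}=\mathcal N_{a^{(j)}}(\tilde a^{(i)})$. Theorem 2 and Chebyshev's inequality show that, when $E_{ij}$ is large, $V_{ij}/E_{ij}$ and $W_{ij}/E_{ij}$ are close to one with high probability for large $n$. It therefore suffices to construct spectra whose $E_{ij}$ diverge with the required limiting ratios.

(a) Let $Z\to\infty$, and define levels $\lambda_l=Z^{2l-2k-1}$ for $1\le l\le k$. These tend to zero, so they are admissible and $\lambda_l/(1-\eta\lambda_l/2)\sim\lambda_l$. For each $l\le j$, give valley $j$ the eigenvalue $\lambda_l$ with multiplicity

$$
\big\lceil c_{jl}\,Z^{3k+1-l-2j}\big\rceil,\qquad c_{jj}=1,\qquad c_{jl}=2\gamma_{lj}\ \ (l<j).
$$

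Fix $i<j$. In $E_{ij}$, the level $l=i$ contributes $(\gamma_{ij}+o(1))Z^{3k+1-i-2j}$. Every other level contributes less by a factor $O(Z^{-|l-i|})$.

In $E_{ji}$, a level $l\le i$ contributes asymptotically $c_{il}Z^{3k+1-l-2i}Z^{2(l-j)}$. The term $l=i$ dominates and equals $Z^{3k+1-i-2j}$. Thus both means diverge, and $E_{ij}/E_{ji}\to\gamma_{ij}$.

(b) Choose $c_1<\dots<c_k<h_1<\dots<h_k$ in the prescribed interval, and put $\tilde h_i=h_i/(1-\eta h_i/2)$. The matrix

$$
Q_{il}=\frac{c_l}{\tilde h_i+c_l}
$$

is a Cauchy matrix with rescaled columns, so it is invertible. Let $r_i=\sum_lQ_{il}$. Encode the tournament by an antisymmetric matrix $T$, with $T_{ij}=1$ when $i$ is to beat $j$.

For each $j$, solve the linear system

$$
\sum_lQ_{il}\,w_{jl}=r_ir_j(1+\kappa T_{ij}),\qquad i=1,\dots,k.
$$

At $\kappa=0$ the solution is $w_{jl}=r_j>0$. We may therefore fix $\kappa\in(0,1)$ so small that all the weights are positive.

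Give valley $j$ one eigenvalue $h_j$ and $\lceil\mu w_{jl}\rceil$ copies of each $c_l$. As $\mu\to\infty$,

$$
E_{ij}=\mu\,r_ir_j(1+\kappa T_{ij})+O(1).
$$

When $T_{ij}=1$, the ratio $E_{ij}/E_{ji}$ tends to $(1+\kappa)/(1-\kappa)>1$. Theorem 1 then shows that $i$ beats $j$. ∎

**Proof of the Corollary.** We use the counting argument of Erdős and Moon [21]. By Hoeffding's inequality, a uniformly random tournament agrees with a fixed ordering on more than a fraction $\frac12+\delta$ of the pairs with probability at most $e^{-\delta^2k(k-1)}$.

For large $k$ this is less than $1/k!$, so some tournament has no such ordering. Realize that tournament by Theorem 3(b). Any assignment of scores extends to an ordering by breaking ties, which proves the claim. ∎

### 4. Cycles for other noise exponents

We prove Theorem 4. Consider two valleys with bulk eigenvalues $\epsilon,\epsilon'\in\{1,2,3\}$ and large outliers $h,h'$ along unit vectors $e,f$. Assume $\eta\max(h,h')<1$. Barrier ratios do not depend on $|d|$, so take $m_A=0$, $m_B=d$ and $|d|=1$.

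First suppose that $d,e,f$ are orthonormal, and measure cost with $H_A^{1-\alpha}$ in place of $C_A$. For $u=\tau d+xe+w$ with $w\perp d,e$,

$$
q_A-q_B=\epsilon\tau^2-\epsilon'(1-\tau)^2+(h-\epsilon')x^2+(\epsilon-\epsilon')|w|^2-(h'-\epsilon')(f^{\top}w)^2.
$$

The cost is $c(\tau^2+|w|^2)+h^{1-\alpha}x^2$, where $c=\epsilon^{1-\alpha}$.

**Lower bound.** Put $\lambda=h^{1-\alpha}/(h-\epsilon')$, which tends to zero as $h\to\infty$. Subtract $\lambda(q_A-q_B)$ from the cost. The $x^2$ term cancels, and the terms in $w$ are nonnegative for large $h$. Every ridge point therefore costs at least

$$
V^0_{AB}=\min_\tau\big[(c-\lambda\epsilon)\tau^2+\lambda\epsilon'(1-\tau)^2\big]=\Big[\frac1{c-\lambda\epsilon}+\frac1{\lambda\epsilon'}\Big]^{-1}. \tag{A5}
$$

**A matching gate.** The minimizing $\tau$ is small and positive. The bound is attained at $z=\tau d+xe$, where $(h-\epsilon')x^2=\epsilon'(1-\tau)^2-\epsilon\tau^2>0$.

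Along the $A$-orbit of $z$, both $\tau$ and $|x|$ decrease, so

$$
q_A-q_B\le-\big[1-(1-\eta h)^2\big](h-\epsilon')x^2<0.
$$

The $B$-orbit consists of the points $d+s(z-d)$ with $s=(1-\eta\epsilon')^l$. There,

$$
q_A-q_B=\epsilon\big[(1-s+s\tau)^2-s^2\tau^2\big]\ge\epsilon(\eta\epsilon')^2>0.
$$

Thus $z$ is a gate, with margins independent of $l$ and $n$.

For random directions, the inner products among $d,e,f$ tend to zero in probability. Orthonormalizing them changes the Hessians, the cost matrices and all powers $M_i^l$ by $o(1)$ in operator norm, uniformly in $l$. The lower bound concerns only bounded points, so it persists up to $o(1)$. The gate persists after an $o(1)$ adjustment of $x$. Restoring the factor $I-\eta H_A/2$ gives

$$
(1-\eta h/2)\,V^0_{AB}-o(1)\le V_{AB}\le W_{AB}\le V^0_{AB}+o(1). \tag{A6}
$$

By Eq. (A6) and Theorem 1, it suffices to find outliers for which the comparisons of $V^0_{ij}$ with $V^0_{ji}$ form a strict cycle, and then to take $\eta_0$ small.

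**Choosing the outliers.** Write $\epsilon_i=i$ and $S_i=\epsilon_ih_i^\alpha$. As the $h_i$ tend to infinity, Eq. (A5) gives

$$
\frac{\epsilon_i\epsilon_j}{V^0_{ij}}=S_i+\epsilon_j\Big(\epsilon_i^{\alpha}-S_i^{1-1/\alpha}\epsilon_i^{1/\alpha}\Big)+o(1).
$$

Let $S\to\infty$ and put $\Lambda=\max(1,S^{1-1/\alpha})=o(S)$. Choose $S_i=S+\Lambda s_i$ with fixed constants $s_i$. Then

$$
\frac{\epsilon_i\epsilon_j}{\Lambda}\Big(\frac1{V^0_{ij}}-\frac1{V^0_{ji}}\Big)\longrightarrow s_i-s_j+j\,\chi(i)-i\,\chi(j), \tag{A7}
$$

where $\chi(x)=x^\alpha$ for $\alpha<1$ and $\chi(x)=-x^{1/\alpha}$ for $\alpha>1$.

Summing the right side over the pairs $(1,2),(2,3),(3,1)$ gives

$$
\Omega=2\chi(2)-\chi(1)-\chi(3).
$$

This is nonzero, because $\chi$ is strictly concave or strictly convex. Choose $s_1-s_2$ and $s_2-s_3$ so that the first two limits in Eq. (A7) equal $\Omega/3$. The third then equals $\Omega/3$ as well. For large $S$ the three comparisons have the same strict sign, which is the required cycle. ∎
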